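# The Value of Immunosuppressants in Kidney Exchange with Random Half-Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Immunosuppressants enable transplants along half-compatible edges of a kidney exchange. We determine what a budget of them is worth when the compatibility graph is *arbitrary*, half-compatibility is random, and exchanges may have any length. Participants have finitely many types, each of linear size, and weights are bounded integers. Half-compatible edges appear with probability $\Theta(1/n)$ between eligible types. Eligibility must be strongly connected and must cover every compatible edge. For every budget of linear size, the optimum is given up to $o(n)$, with high probability, by a variational formula over the equilibria of a market with independent outside offers. Hence, up to $o(n)$, returns to immunosuppressants diminish and the linear relaxation is tight on every such graph. The main tool is an asymptotically exact formula for the maximum weight of a matching in any bipartite graph with bounded integer weights to which sparse random edges are added.

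## 1 Introduction

A kidney exchange finds cycles and chains of transplants among recipients whose own donors are unsuitable. Immunosuppressants (suppressants for short) make further transplants possible, but they are expensive and have side effects. A program that considers them needs to know how many transplants a given budget will buy.

Aziz, Cseh, Dickerson and McElfresh (2021) formalized this setting as *Kidney Exchange with Immunosuppressants* (KEI). They solved the budgeted problem in the Silver Bullet model, where a suppressant makes every kidney acceptable. They reduced the general model to budgeted matching and studied it experimentally. Their experiments take compatibility graphs generated from real data and add random half-compatible edges between blood-type-compatible pairs. They observed large gains with diminishing marginal returns.

Worst-case analysis cannot explain such observations, because the optimum can jump from nothing to everything when one suppressant is added (Example 1). Existing formulas for random graphs do not apply either, because the compatibility graph need not be random, sparse or locally tree-like. We analyze this mixed model directly, without a cap on the length of exchanges.

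**Contributions.** Our first result concerns an arbitrary bipartite graph with bounded integer weights, plus sparse random edges. Replace each random edge by an independent outside offer at each of its ends. Call a distribution of marginal values an *equilibrium* if the offers that it generates reproduce it. Theorem 1 shows that the maximum weight of a matching is, up to $o(n)$, the smallest value of an equilibrium.

Kidney exchange needs *perfect* matchings, whose value can change by $\Theta(n)$ when one edge changes. We show that random half-compatibility controls this instability. This leads to our main result, Theorem 3. Under assumptions (A1)–(A3) below, with high probability and for all budgets $h\ge\beta n$,
$$\mathrm{OPT}(h)=\inf_{\lambda\ge0}\,\bigl(\lambda h+nV(\lambda)\bigr)+o(n).$$
Here $\beta>0$ is any constant, and $V(\lambda)$ is the equilibrium value when a suppressant has price $\lambda$. The error is uniform over compatibility graphs.

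Finally, we treat two explicit cases. For fully random sparse pools, $V$ is the infimum of an explicit integral (Theorem 4). For pools of pairs in which every pair is eligible, a budget that is small compared with the number of half-compatible edges yields almost as many transplants as in the Silver Bullet model (Theorem 5).

## 2 Related Work

Suppressants were introduced to market design by Heo, Hong and Chun (2021) and Andersson and Kratz (2020). The worst-case complexity of the budgeted problem is tied to Exact Matching. That problem has a randomized polynomial algorithm (Mulmuley, Vazirani and Vazirani 1987), and deterministic algorithms are the subject of recent preprints (Du 2026; Goel 2026). We study the value of the optimum and make no claim about worst-case complexity. Sparse random pools were studied by Ashlagi et al. (2012), and semi-random pools by Blum and Gölz (2021).

Formulas for matchings in sparse random graphs go back to Karp and Sipser (1981). They were extended to locally tree-like graphs (Bordenave, Lelarge and Salez 2013), to continuous weights (Gamarnik, Nowicki and Swirszcz 2006; Enriquez et al. 2024), and to two-type bipartite markets (Ameen, Sentenac and Yu 2026). Anastos and Frieze (2020) found the scaling limit of the longest cycle in a sparse random digraph of large average degree. These results rely on tree-like local structure. Work on randomly perturbed graphs (Bohman, Frieze and Martin 2003; arXiv:2612.30577) typically assumes a large minimum degree and seeks a spanning structure. We allow any degrees and determine the optimum.

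Several tools are borrowed:

- the cavity scheme of Aizenman, Sims and Starr (2003), with a perturbation like that of Coja-Oghlan et al. (2019);
- interpolation between one system and two (Guerra and Toninelli 2002), and adaptive interpolation with Liouville's formula (Barbier and Macris 2019);
- depth-first search for long cycles (Ben-Eliezer, Krivelevich and Sudakov 2012), which arXiv:2612.40658 also uses to join paths by random edges.

A key additional step is Claim 2. It shows that an arbitrary graph can be replaced by many copies of itself, so that the cavity scheme can add one whole copy at a time.

## 3 Model and Concepts

We use the matching model of Aziz et al. A *pool* has $n$ vertices. Vertex $v$ consists of a donor node $d_v$ and a recipient node $r_v$, joined by a *private edge* of weight $0$. Every other edge $e$ joins a donor to a recipient and has an integer weight with $|w(e)|\le W$. We put $\kappa(e)=1$ if $e$ is half-compatible and $\kappa(e)=0$ otherwise. Parallel edges are allowed.

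An altruistic donor has a dummy recipient, which is joined to all donors by edges of weight $0$. A recipient without a donor has a dummy donor.

An *allocation* is a perfect matching $M$. It uses $HC=\kappa(M)$ suppressants. Let $\mathrm{OPT}(h)$ be the largest weight of an allocation with $HC\le h$. Giving weight $1$ to each transplant counts transplants.

Read an edge $d_ur_v$ as an arc from $u$ to $v$. A matching $M$ then consists of idle vertices, cycles, and $n-|M|$ paths. A path may be a single vertex.

**Perturbed pools.** Each vertex has one of $\ell$ *types*. There is a nonempty finite list of *classes*. Class $k$ has a donor type $i_k$, a recipient type $j_k$, a weight $w_k$, a label $\kappa_k\in\{0,1\}$ and a rate $c_k>0$.

Start from any pool $G$. Independently for each class $k$, each donor of type $i_k$ and each recipient of type $j_k$, add a Poisson number of class-$k$ edges with mean $c_k/n$. Such a pair is thus joined with probability $(1+o(1))c_k/n$. We assume the following for a fixed $\mu>0$.

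- **(A1)** Each type has at least $\mu n$ vertices.
- **(A2)** If $G$ has a non-private edge from type $i$ to type $j$, then some class goes from $i$ to $j$.
- **(A3)** The digraph that the classes form on the types is strongly connected.

In the experiments of Aziz et al., types are pairs of blood types. There (A2) holds because a compatible donor is blood-type-compatible. For dummy edges, (A2) is met by classes that merely duplicate those edges. If (A3) fails, then by (A2) the problem splits over the strong components.

**Example 1.** Let $G$ be one cycle through all vertices, in which half of the edges are half-compatible. Without random edges, the number of transplants is $0$ for $h<n/2$ and $n$ for $h\ge n/2$.

All asymptotic statements are uniform in the underlying graph, with the other parameters fixed. We use two standard facts about a function of a Poisson process. The derivative of its mean in an intensity is the expected effect of adding a point (Mecke's formula). If one point changes the function by at most $B$, its variance is at most $B^2$ times the total intensity (the Poincaré inequality).

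## 4 A General Formula for Perturbed Matching Problems

### 4.1 Matching Model

In this section matchings need not be perfect, and (A1)–(A3) are not assumed. Let $H$ be any bipartite graph with $n$ donors, $n$ recipients and weights in $[B]=\{1,\dots,B\}$. Each node has one of finitely many *kinds*, and each kind lies on one side. Class $k$ joins a donor kind to a recipient kind by random edges of weight $\omega_k\in[B]$ at rate $c_k$, as above.

For a weighted bipartite graph $D$, let $\nu(D)$ be the maximum weight of a matching. The *marginal value* of a node is
$$m(z)=m_D(z)=\nu(D)-\nu(D-z)\in\{0,\dots,B\}.$$
We need two classical facts.

- **(F1)** (Shapley 1962.) Adding a node weakly lowers the marginal values on its own side and weakly raises those on the other side.
- **(F2)** (Leonard 1983.) There are prices $u\ge0$ of total $\nu(D)$ such that $u(d)+u(r)$ is at least the weight of each edge $dr$, and $u(d)=m(d)$ for all donors. The same holds with the sides exchanged.

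An *offer* of value $t\in[B]$ at $z$ is a new node joined only to $z$, by an edge of weight $t$. It raises $\nu$ by $(t-m(z))_+$. Give each node of kind $a$ an independent Poisson number of offers of value $t$, with mean $p_a(t)$. We mostly use the coordinates $P_a(t)=\sum_{s\ge t}p_a(s)$. Thus $P$ ranges over the nonnegative vectors that are nonincreasing in $t$.

Let $f(c,P)=\mathbb E\,\nu/n$ for $H$ with random edges and offers. The *response function* of $H$ is
$$\psi(P)=f(0,P).$$
It involves no random edges. Both functions are smooth.

A *profile* is a vector $y$ with entries $y_a(t)\in[0,1]$ that are nondecreasing in $t\in[B]$. Put $y_a(t)=0$ for $t\le0$. The profile of a realized graph is
$$\hat y_a(t)=\tfrac1n\,\#\{z\text{ of kind }a:\ m(z)<t\}.$$
Mecke's formula gives $\nabla_Pf=\mathbb E\hat y$.

An edge of weight $\omega$ to a node of marginal value $m$ resembles an offer of value $\omega-m$. We therefore define the symmetric linear map
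$$(Ay)_a(t)=\sum_k c_k\,y_{a'}(\omega_k+1-t),$$
where $k$ ranges over the classes with one end $a$, and $a'$ is the other end. Let $Q(y)=\frac12\langle y,Ay\rangle$. Superscripts $\mathsf d$ and $\mathsf r$ denote donor and recipient coordinates. Then $Q(y)=\langle y^{\mathsf r},(Ay)^{\mathsf r}\rangle$, and
$$Q(\hat y)=\sum_k\frac{c_k}{n^2}\sum_{d,r}\bigl(\omega_k-m(d)-m(r)\bigr)_+,\tag{1}$$
where $d,r$ range over the two kinds of class $k$.

### 4.2 Equilibria

A profile is an *equilibrium* if $y=\nabla\psi(Ay)$. Equilibria exist by Brouwer's theorem and form a compact set. Define
$$\Phi(H)=\min\{\psi(Ay)-Q(y):\ y\text{ is an equilibrium}\},$$
$$U(y)=\sup_{P^{\mathsf r}}\Bigl[\psi\bigl((Ay)^{\mathsf d},P^{\mathsf r}\bigr)-\langle y^{\mathsf r},P^{\mathsf r}\rangle\Bigr].$$
The quantity $U(y)$ depends only on $y^{\mathsf r}$.

The next lemma is analogous to the concavity result of Dughmi, Roughgarden and Yan (2011). The exchange inequality in its proof is familiar from gross substitutes.

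**Lemma 1.** *The function $\psi$ is concave in $P^{\mathsf r}$. Hence $U(y)=\psi(Ay)-Q(y)$ at every equilibrium.*

*Proof.* Fix a graph. For offers $a,b$ at recipients, put $J_{ab}=\nu(+a)+\nu(+b)-\nu(+a+b)-\nu$, where equal offers are distinct new nodes. By (F1), $J_{ab}\ge0$.

Take a third offer $e$, and consider the symmetric difference of optimal matchings for $+a+b$ and for $+e$. By parity, $a$ and $b$ lie in different components. So one of them, say $b$, lies in a component containing neither of the other two offers. Switching that component gives
$$\nu(+a+b)+\nu(+e)\le\nu(+a)+\nu(+b+e).$$
Thus $J_{ab}\ge\min(J_{ae},J_{eb})$.

For each $s\ge1$, the relation $J_{ab}\ge s$ is therefore symmetric and transitive. Its indicator matrix consists of all-ones blocks, so $J$ is positive semidefinite. The Hessian of $\mathbb E\nu$ in the rates of these offers is $-\mathbb EJ$, which proves concavity. At an equilibrium, the function maximized in $U(y)$ has gradient zero at $P^{\mathsf r}=(Ay)^{\mathsf r}$. ∎

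**Lemma 2.** *Let $D$ consist of $H$, independent Poisson edges with arbitrary means $O(1/n)$ per pair, and offers with rates $p$. Average over $p$ in a cube of side $\varepsilon$ within a fixed bounded region.*

*(a) The average of $n^{-2}\,\mathbb E\sum_{z\ne z'}|m_{D-z'}(z)-m_D(z)|$ is $O(1/(\varepsilon n))$. The sum is over nodes of $H$.*

*(b) For a set $Z$ of nodes of one kind, let $\hat y_Z(t)=\frac1n\#\{z\in Z:m(z)<t\}$. The average of $\mathbb E|\hat y_Z(t)-\mathbb E\hat y_Z(t)|$ is $O(n^{-1/4}/\varepsilon)$.*

*(c) Let the cube have sides $[\varepsilon,2\varepsilon]$, with $\varepsilon$ and $s$ fixed. Let $z_1,\dots,z_s$ be independent uniform nodes of prescribed kinds, each kind having $\Omega(n)$ nodes. With average probability $1-o(1)$, they are distinct and*
$$\nu(D-S)=\nu(D)-\sum_{z\in S}m(z)\quad\text{for all }S\subseteq\{z_1,\dots,z_s\}.\tag{2}$$

*Proof.* (a) An offer of value $B$ at $z'$ makes the optimum $B+\nu(D-z')$. It therefore affects the other marginal values exactly as deleting $z'$ does.

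Let $\Gamma=\sum_r m(r)-\sum_d m(d)$, summed over nodes of $H$, so that $|\Gamma|\le Bn$. By (F1), an offer at a recipient changes every term of $\Gamma$ upward. For a recipient kind $a$ we get
$$\frac{\partial\,\mathbb E\Gamma}{\partial p_a(B)}\ \ge\ \mathbb E\sum_{z'\text{ of kind }a}\ \sum_{z\ne z'}|m_{D-z'}(z)-m_D(z)|.$$
The integral of the left side in $p_a(B)$ is at most $2Bn$. Donor kinds are symmetric.

(b) Let $Z$ have kind $a$, and put $S=\frac1n\sum_{z\in Z}(t-m(z))_+$. Since $\hat y_Z(t)$ is a difference of two such sums, it suffices to treat $S$. Write $\bar S(x)$ for its mean when $p_a(t)=x$. By (F1), $\bar S$ is nonincreasing.

Add further offers of value $t$ at rate $\delta$ on $Z$, and let $\nu'$ be the new optimum. Put $\xi=\mathbb E[\nu'-\nu\mid D]/(\delta n)$. By (F1), $\xi\le S$ and $\mathbb E\xi\ge\bar S(x+\delta)$. The Poincaré inequality gives $\mathbb E|\xi-\mathbb E\xi|=O(1/(\delta\sqrt n))$. Therefore
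$$\mathbb E|S-\bar S(x)|=2\,\mathbb E(\bar S(x)-S)_+\le2\bigl(\bar S(x)-\bar S(x+\delta)\bigr)+O\bigl(1/(\delta\sqrt n)\bigr).$$
The first term integrates over $x$ to at most $2B\delta$. Take $\delta=n^{-1/4}$.

(c) By (a), deleting one random node changes the marginal value of another with average probability $o(1)$. This remains true after a bounded number of earlier random deletions. Indeed, those deletions act as extra offers of value $B$. Adding boundedly many uniform points to a Poisson process of mean $\Omega(n)$ changes its law by $o(1)$ in total variation. Now delete the nodes of $S$ one at a time. ∎

When (2) holds, attaching new edges at $z_1,\dots,z_s$ raises $\nu$ by the optimum of the new edges alone, with each weight reduced by the marginal values of its ends in $D$.

A new edge $dr$ of weight $\omega$ always raises $\nu$ by $(\omega-m_D(d)-m_{D-d}(r))_+$. So (1) and Lemma 2(a,b) give
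$$\frac{\partial}{\partial\theta}f(\theta c,P)=Q\bigl(\nabla_Pf(\theta c,P)\bigr)+\mathrm{err}(\theta,P).\tag{3}$$
The integral of $|\mathrm{err}|$ over any fixed bounded set of $P$ is $o(1)$, uniformly in $\theta\in[0,1]$.

Let $H^N$ consist of $N$ disjoint copies of $H$. Its random edges have mean $c_k/(Nn)$ per pair and may join different copies. It has the same response function as $H$.

**Theorem 1.** *For every bipartite graph $H$ as above,*
$$\Phi(H)=\min_yU(y)=\lim_{N\to\infty}f_{H^N}(c,0).$$
*Moreover, $f_H(c,0)=\Phi(H)+o(1)$ as $n\to\infty$, uniformly in $H$.*

*Proof.* We prove three claims.

**Claim 1.** *$f_H(c,0)\le U(y)+o(1)$, uniformly in $H$ and in the profile $y$.*

Choose $P(0)$ with rates $p$ uniform in the cube with sides $[0,\varepsilon]$. For $\sigma\in[0,1]$, put $x=\nabla_Pf((1-\sigma)c,P(\sigma))$ and solve
$$\dot P^{\mathsf d}=(Ay)^{\mathsf d},\qquad \dot P^{\mathsf r}=(Ax)^{\mathsf r}.$$
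The rates $p$ are nondecreasing along the solution and stay bounded. By (3) and the symmetry of $A$,
$$\frac{d}{d\sigma}f\bigl((1-\sigma)c,P(\sigma)\bigr)=-Q(x)+\langle x^{\mathsf d},(Ay)^{\mathsf d}\rangle+\langle x^{\mathsf r},(Ax)^{\mathsf r}\rangle-\mathrm{err}=\langle y^{\mathsf r},\dot P^{\mathsf r}\rangle-\mathrm{err}.$$
Integrating gives
$$f(c,P(0))\le\psi(P(1))-\langle y^{\mathsf r},P^{\mathsf r}(1)-P^{\mathsf r}(0)\rangle+\int_0^1|\mathrm{err}|\le U(y)+O(\varepsilon)+\int_0^1|\mathrm{err}|.$$

Raising one coordinate of $P^{\mathsf r}$ improves offers at recipients. By (F1), this lowers the marginal values of donors and so raises $x^{\mathsf d}$. The vector field therefore has nonnegative divergence. By Liouville's formula, the injective map $P(0)\mapsto P(\sigma)$ has Jacobian at least $1$. The density of $P(\sigma)$ is thus bounded in terms of $\varepsilon$, and the expected error integral is $o(1)$. Since $f(c,0)\le f(c,P(0))$, letting $\varepsilon\to0$ proves the claim.

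**Claim 2.** *If $N$ is a power of two, then $|f_{H^N}(c,0)-f_H(c,0)|=O(n^{-1/8})$, uniformly in $N$.*

Consider $H^2$ with offers. Give class $k$ the mean $(1+\sigma)c_k/(2n)$ within each copy and $(1-\sigma)c_k/(2n)$ between the copies. At $\sigma=0$ this is the model on $H^2$. At $\sigma=1$ it is two independent models on $H$.

Let $\hat y^1,\hat y^2$ be the contributions of the two copies to the profile. As in (1), the derivative of $\mathbb E\nu/(2n)$ in $\sigma$ is $\mathbb E\,Q(\hat y^1-\hat y^2)$, up to an error bounded by Lemma 2(a).

Both copies have the same offer rates, so $\mathbb E\hat y^1=\mathbb E\hat y^2$. Lemma 2(b) applies to each copy separately, because it allows any subset of a kind. Averaged over rates in $[0,\varepsilon]$, the derivative is therefore $O(n^{-1/4}/\varepsilon)$ in absolute value. Removing the offers costs $O(\varepsilon)$. Take $\varepsilon=n^{-1/8}$. The errors of successive doublings form a geometric series.

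**Claim 3.** *For fixed $H$, $\liminf_{N\to\infty}f_{H^N}(c,0)\ge\Phi(H)$.*

Average over offer rates in $[\varepsilon,2\varepsilon]$. Here $o(1)$ denotes a term whose average absolute value tends to zero as $N\to\infty$. Let $E_N$ be the expected optimum on $H^N$, including offers. Let $D$ be that random graph with edge means lowered to $c_k/((N+1)n)$, and let $y$ be its expected profile. By Lemma 2(b), its profile concentrates at $y$.

We recover the model on $H^N$ by adding edges to $D$ with mean $c_k/(N(N+1)n)$ per pair. Their total number is Poisson with bounded mean, and their ends are uniform within their kinds. By (1) and (2),
$$E_N=\mathbb E\nu(D)+nQ(y)+o(1).$$

We obtain the model on $H^{N+1}$ by adding a copy of $H$, its offers, and its random edges. With probability $1-o(1)$, all these edges end in $D$. By (2), an edge to $z$ acts as an offer of value $\omega_k-m(z)$. These offers are Poisson with cumulative rates $Ay+o(1)$. Hence
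$$E_{N+1}=\mathbb E\nu(D)+n\psi(P+Ay)+o(1).$$

The same reasoning applies after deleting a node of the new copy. So the expected profile of that copy is $\nabla\psi(P+Ay)+o(1)$. The old copies keep the expected profile $y+o(1)$, by (2) with one more random node. All $N+1$ copies are exchangeable, and therefore
$$y=\nabla\psi(P+Ay)+o(1),\qquad \frac{E_{N+1}-E_N}{n}=\psi(P+Ay)-Q(y)+o(1).$$

Fix $\eta>0$. By compactness, $\psi(P+Ay)-Q(y)\ge\Phi(H)-\eta$ whenever $P$ and $y-\nabla\psi(P+Ay)$ are small enough. For small $\varepsilon$, the average increment is thus at least $n(\Phi(H)-\eta)-o(1)$. Sum over $N$, remove the offers at cost $O(\varepsilon)$ per node, and let $\varepsilon,\eta\to0$. This proves the claim.

Claim 1 applied to $H^N$, together with Lemma 1, gives
$$\limsup_N f_{H^N}(c,0)\le\inf_yU(y)\le\Phi(H).$$
With Claim 3 this proves the equalities. Claim 2 then proves the last assertion. ∎

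## 5 From Matchings to Exchange Cycles

We return to a perturbed pool satisfying (A1)–(A3), for now without a budget. For $T\ge0$, allow paths at a penalty of $T$ each:
$$R_T=\max_M\,\bigl[w(M)-T(n-|M|)\bigr],$$
where $M$ ranges over all matchings. Then $0\le R_T\le Wn$, and $R_T$ is nonincreasing in $T$.

For an integer $T>W$, add $T$ to all weights, including those of private edges and classes. Call the resulting deterministic graph $H_T$. The kind of a node is its side together with its type. Then $R_T=\nu-Tn$. Theorem 1 and the Poincaré inequality show that, with high probability,
$$R_T=nV_T+o(n),\qquad\text{where }V_T=\Phi(H_T)-T.\tag{4}$$
Also $V_T=\lim_N\mathbb ER_T(G^N)/(Nn)$. So $V_T$ decreases to a limit
$$V=\lim_{T\to\infty}V_T.$$
We show that $nV$ is the value of the best allocation.

**Lemma 3.** *Give the vertices of a digraph positive masses, and allow loops. Suppose that there is an arc from $X$ to $Y$ whenever $X$ and $Y$ each have mass at least $s$. Then disjoint cycles cover all but $7s$ of the mass.*

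*Proof.* Vertices of mass at least $s$ have loops. Run depth-first search on the other vertices, and stop when the finished ones first have mass at least $s$. If this never happens, there is nothing to prove.

The finished vertices have mass below $2s$. They have no arc to the unvisited vertices, so those have mass below $s$. The remaining vertices form a path. If its mass is at least $4s$, take its shortest initial and final segments of mass at least $s$. An arc from the final segment to the initial one closes a cycle. In either case, less than $4s$ of the path is lost. ∎

**Lemma 4.** *For all $\varepsilon,\delta>0$ there is $\rho>0$ with the following property. Let $M$ be a matching of the pool with at most $\rho n$ paths. After fresh edges are added at rates $\delta c_k$, with high probability some allocation differs from $M$ in at most $\varepsilon n$ edges.*

*Proof.* Let $q$ be the number of classes, and let $\eta$ be small. Using (A2), assign to each arc a class with the same pair of types. Discard the paths with fewer than $1/\eta$ arcs.

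Divide a path with $l\ge1/\eta$ arcs into blocks of $\lfloor\eta l\rfloor$ arcs, and discard the remainder. Label each block by its most frequent class, which occurs at least $\eta l/(2q)$ times. Form a *piece* running from the first block to the last block with the same label, and repeat on what follows. This gives at most $q$ pieces per path. Discard the pieces that have only one block.

The *entries* of a piece with label $k$ are the heads of the class-$k$ arcs in its first block. Its *exits* are the tails of the class-$k$ arcs in its last block. Its mass is its number of inner vertices. Entries and exits each number at least $\eta/(2q)$ times the mass.

For each label $k$, join one piece to another, or to itself, if a fresh class-$k$ edge leads from an exit of the first to an entry of the second. The hypothesis of Lemma 3 with $s=\eta n$ fails with probability at most
$$4^{q\rho n}\exp\bigl(-\delta c_k\eta^4n/(4q^2)\bigr).$$
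This is $o(1)$ for small $\rho$.

Follow the resulting cycles through the pieces, and make all unused vertices of the paths idle. This changes $O(q\eta+\rho/\eta+q\rho)\,n$ edges. Choose $\eta$ and then $\rho$ small enough. ∎

Lemma 4 needs fresh edges, and setting them aside could itself destroy a linear part of the optimum. The next lemma rules this out.

**Lemma 5.** *There are constants $C,\gamma>0$ such that, for all fixed integers $W<T_0\le T$,*
$$\mathbb ER_{T_0}\le\mathbb ER_T+CT_0^{-\gamma}n+o(n).$$
*The constants do not depend on $G$, $T_0$ or $T$, and they serve for all rates between $c/2$ and $c$.*

*Proof.* It suffices to show, for large integers $T$, that
$$\mathbb ER_{2T/3}\le\mathbb ER_T+O(T^{-\gamma})\,n+o(n).\tag{5}$$
We can then sum along the sequence $T_{a+1}=\lfloor3T_a/2\rfloor$. In this proof, constants in $O(\cdot)$ do not depend on $T$.

Let $D$ be $H_T$ with its random edges and with offers whose rates lie in $[\varepsilon,2\varepsilon]$. Take $\varepsilon$ so small that the offers have expected total value at most $n/T$. Choose the rates so that the errors in Lemma 2(b) for whole kinds, and in Lemma 2(c) for three nodes, are $o(1)$. Define
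$$X_i(s)=\tfrac1n\mathbb E\,\#\{v\text{ of type }i:m(d_v)<s\},\qquad Y_i(s)=\tfrac1n\mathbb E\,\#\{v\text{ of type }i:m(r_v)<s\}.$$

*Step 1: a gap requires low marginal values on both sides.* Take prices from (F2) with $u(d)=m(d)$. Put $\pi_v=u(d_v)+u(r_v)-T$. The private edge gives $\pi_v\ge0$, and
$$\mathbb E\sum_v\pi_v\le\mathbb ER_T+n/T=O(n).\tag{6}$$

A cycle has weight at most the sum of $\pi$ over its vertices. A path ending at $v$ has weight at most that sum plus $T-m(d_v)$. Apply this to the part of a path up to its last vertex with $m(d_v)\ge T/3$, and bound each later arc by $W$. If there is no such vertex, bound every arc by $W$. We obtain
$$\mathbb ER_{2T/3}\le\mathbb ER_T+n/T+Wn\sum_iX_i(T/3).$$
By symmetry the same bound holds with $Y$ in place of $X$. So (5) follows once we show that, for all types $i,j$,
$$\min\{X_i(T/3),\,Y_j(T/3)\}\le O(T^{-\gamma})+o(1).\tag{7}$$

*Step 2: two random edges into one recipient.* Fix a class $k$ and thresholds $s,s'$. Call a vertex $v$ of type $j_k$ *marked* if $m(d_v)>T-s'$ and $r_v$ has a class-$k$ edge from a donor of marginal value below $s$. The price inequality for that edge gives
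$$\pi_v\ge m(d_v)-s-W.\tag{8}$$

Take donors $d,d'\neq d_v$ of type $i_k$ with $m(d)\le m(d')<s$. Suppose that $m(r_v)<s'$ and that (2) holds for $d,d',r_v$. Add class-$k$ edges $dr_v$ and $d'r_v$, of weight $\omega=T+w_k$, to obtain $D'$. We claim that $v$ is marked in $D'$.

By (2), the edge $dr_v$ is at least as useful as $d'r_v$. Hence $m_{D'}(d')=m(d')<s$.

Next write $\nu=\nu(D)$. By (F1),
$$\nu(D')\ge\max\{\nu,\ \nu+\omega-m(d)-m(r_v)\}.$$
The private edge and (F1) give $m(d_v)+m(r_v)\ge T$. The private edge also gives $\nu(D-x-r_v-d_v)\le\nu-m(x)-T$ for $x\in\{d,d'\}$. Distinguishing whether a new edge is used,
$$\nu(D'-d_v)\le\max\{\nu-T+m(r_v),\ \nu+\omega-m(d)-T\}.$$
So $m_{D'}(d_v)\ge T-m(r_v)>T-s'$, as claimed.

Let $N_v$ count the class-$k$ edges at $r_v$. Mecke's formula and Lemma 2 give
$$\mathbb E\sum_{v\text{ marked}}N_v(N_v-1)\ge c_k^2\,X_{i_k}(s)^2\,Y_{j_k}(s')\,n-o(n).$$
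Since $\mathbb EN_v^4=O(1)$, the Cauchy–Schwarz inequality yields
$$X_{i_k}(s)^4\,Y_{j_k}(s')^2\le O(1)\cdot\tfrac1n\mathbb E\,\#\{\text{marked vertices}\}+o(1).\tag{9}$$

*Step 3: propagation through the types.* Put $\Delta=T/(6\ell)$. First take $s'=\infty$, so that $Y_{j_k}(s')\ge\mu$. By (8), a marked vertex has $m(d_v)<s+\Delta$ or $\pi_v\ge\Delta-W$. Then (6) and (9) give
$$X_{i_k}(s)^4\le O\bigl(X_{j_k}(s+\Delta)+1/T\bigr)+o(1).\tag{10}$$
Next take $s\le T/2$ and $s'=T/3$. Every marked vertex now has $\pi_v\ge T/6-W$, so
$$X_{i_k}(s)^4\,Y_{j_k}(T/3)^2\le O(1/T)+o(1).\tag{11}$$

By (A3), there is a walk from $i$ to $j$ with between $1$ and $\ell$ classes. Start at $s=T/3$. Apply (10) to each class except the last, and (11) to the last. One of the two factors in (11) has its base bounded by $O(T^{-1/6})+o(1)$. If it is $Y_j(T/3)$, we are done. Otherwise, work backward through (10). This proves (7) with $\gamma=4^{-\ell}/6$. ∎

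**Theorem 2.** *Assume (A1)–(A3). With high probability, the maximum weight of an allocation is $nV+o(n)$. Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that, at rates $(1-\delta)c$, it is still at least $n(V-\varepsilon)$ with high probability.*

*Proof.* Lemma 5 applied to $G^N$ gives $0\le V_{T_0}-V\le CT_0^{-\gamma}$. Every allocation has weight at most $R_{T_0}$, so (4) gives the upper bound.

For the lower bound, choose $T_0$ with $CT_0^{-\gamma}<\varepsilon/4$. One edge changes $R_{T_0}$ by at most $T_0+W$. We can therefore choose $\delta<1/4$ so that lowering the rates to $(1-2\delta)c$ lowers $\mathbb ER_{T_0}$ by at most $\varepsilon n/4$.

At these rates, Lemma 5 and concentration give $R_T\ge n(V-\varepsilon/2)-o(n)$ for *every* fixed $T$. An optimal matching for $R_T$ has at most $Wn/T$ paths. For large $T$, Lemma 4 turns it into an allocation using fresh edges of rates $\delta c$, at a loss of at most $\varepsilon n/4$. ∎

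## 6 Fixed Upper Bound on $HC$

Let $\lambda=a/b\ge0$ be rational and in lowest terms. Define $V(\lambda)$ as $1/b$ times the value $V$ for the integer weights $bw-a\kappa$. Put
$$\varphi(h)=\inf_{\lambda\in\mathbb Q_{\ge0}}\bigl(\lambda h+nV(\lambda)\bigr).$$

**Theorem 3.** *Fix the types, the classes, $W$, and $\mu,\beta,\varepsilon>0$. For all sufficiently large $n$ and every pool $G$ satisfying (A1)–(A3), with probability at least $1-\varepsilon$,*
$$|\mathrm{OPT}(h)-\varphi(h)|\le\varepsilon n\qquad\text{for all }h\ge\beta n.$$

*Proof.* Let $L(\lambda)$ be the maximum of $w(M)-\lambda\kappa(M)$ over allocations. The function $L/n$ is $1$-Lipschitz and takes values in $[0,W]$. Theorem 2 applied to $G^N$ shows that the same holds for $V$.

For budgets of at least $\beta n/2$, only prices $\lambda\le2W/\beta$ matter. Theorem 2 on a finite grid shows that $L(\lambda)=nV(\lambda)+o(n)$ uniformly over these prices, with high probability. Since $\mathrm{OPT}(h)\le\lambda h+L(\lambda)$, the upper bound follows.

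For the lower bound, fix a small $\eta<\beta/2$ and put $h'=h-\eta n$. Set aside edges of rates $\delta c$, and let $L'$ refer to the remaining pool. For small $\delta$, Theorem 2 gives
$$\min_{\lambda\ge0}\bigl(\lambda h'+L'(\lambda)\bigr)\ge\varphi(h')-\eta n$$
with high probability. By linear programming duality, some mixture of allocations has at least this expected weight and has expected $HC\le h'$. Only weight and $HC$ matter, so two allocations $M_1,M_2$ suffice, with probabilities $\theta$ and $1-\theta$.

We combine them along alternating cycles, in the spirit of Berger et al. (2011). Delete $O(\sqrt n)$ edges of $M_1\triangle M_2$ so that every component has at most $\sqrt n$ edges. Independently in each component, keep the edges of $M_1$ with probability $\theta$ and those of $M_2$ otherwise. Add $M_1\cap M_2$.

The result is a matching with $O(\sqrt n)$ paths. By Chebyshev's inequality, some outcome has both weight and $HC$ within $O(n^{3/4})$ of those of the mixture. Lemma 4 and the reserved edges turn it into an allocation by changing at most $\eta n/2$ edges. That allocation has $HC\le h$ and weight at least $\varphi(h')-O(\eta n)$.

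The function $\varphi$ is concave and nonnegative, so $\varphi(h')\ge(1-\eta/\beta)\varphi(h)$. This proves the lower bound for one budget. Both $\mathrm{OPT}$ and $\varphi$ are monotone and are constant for $h\ge n$, and $\varphi$ is $(W/\beta)$-Lipschitz for $h\ge\beta n$. A finite grid of budgets therefore suffices. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, the following hold with high probability for budgets of at least $\beta n$.*

1. *Returns diminish: $\mathrm{OPT}$ is within $o(n)$ of a concave function.*
2. *The linear relaxation of the budgeted problem exceeds $\mathrm{OPT}(h)$ by $o(n)$.*
3. *Merge $N$ copies of a pool of pairs, keeping the expected number of random edges at each node unchanged. With budget $Nh$, the optimum is $N\varphi(h)+o(Nn)$.*

*Proof.* The function $\varphi$ is concave. The relaxation has value $\min_\lambda(\lambda h+L(\lambda))$. The pools $G$ and $G^N$ have the same response functions. ∎

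## 7 Two Explicit Cases

### 7.1 Fully Random Pools

For $y,b\ge0$, define
$$g(y,b)=\sup_{P\ge0}\bigl[b(1-e^{-P})-yP\bigr]=\begin{cases}b-y-y\ln(b/y)&\text{if }y<b,\\0&\text{if }y\ge b,\end{cases}$$
with $g(0,b)=b$.

**Theorem 4.** *Suppose that $G$ has only private edges, so that compatible and half-compatible edges all come from classes. Let type $i$ have $\mu_in$ vertices. Then*
$$V(\lambda)=\inf_y\ \sum_i\int_{-\infty}^{\infty}g\bigl(y_i(t),b_i(t)\bigr)\,dt,$$
*where*
$$b_i(t)=\mu_i\Bigl(1-\exp\Bigl(-\sum_{k:\,i_k=i}c_k\,y_{j_k}(t+w_k-\lambda\kappa_k)\Bigr)\Bigr).$$
*The infimum is over nondecreasing functions $y_i$ that equal $0$ for all sufficiently small $t$ and $\mu_i$ for all sufficiently large $t$.*

*Proof.* After rescaling, we may assume that $\lambda=0$ and the weights are integers. The infimum is then unchanged if we replace the integral by a sum over $t\in\mathbb Z$. In one direction use step functions. In the other, restrict to the best translate of $\mathbb Z$. Call this infimum $I$.

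Suppose that the best offers at $r_v$ and $d_v$ have values $a$ and $a'$, with value $0$ if there is none. In $H_T$, the vertex contributes
$$\max(T,a+a')=T+\sum_{t\in\mathbb Z}\mathbf 1\{a\ge t\}\,\mathbf 1\{a'\ge T+1-t\}.$$

Let $y_i\le\mu_i$ be the recipient coordinates of a profile. Extend them by $0$ for $t\le0$ and by $\mu_i$ for $t>T+W$. Under donor rates $(Ay)^{\mathsf d}$, the quantity $\tilde b_i(t)=\mu_i\Pr(a'\ge T+1-t)$ equals $b_i(t)$ for $t\le T$ and $\mu_i$ for $t>T$. Maximizing separately over each recipient coordinate of $P$ gives
$$U(y)-T\le\sum_{i,t}g\bigl(y_i(t),\tilde b_i(t)\bigr).$$
Equality holds at an equilibrium, since there $y_i(t)=\tilde b_i(t)e^{-P_i(t)}$ for $1\le t\le T+W$.

Because $\tilde b\ge b$ and $g$ is nondecreasing in its second argument, $V_T\ge I$. Conversely, translate any admissible sequence so that it vanishes for $t\le0$. For large $T$, all its terms with $t>T$ vanish, so Theorem 1 bounds $V_T$ by its cost. Hence $V=I$. ∎

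### 7.2 The Silver Bullet Regime

Consider any pool of pairs with arbitrary compatible edges, and count transplants. Make every other donor–recipient pair half-compatible independently with probability $\alpha$. Let $\mathrm{SB}(h)$ be the optimum when $\alpha=1$, which is the Silver Bullet model.

**Theorem 5.** *For all $n,h,\alpha$ and $0<\varepsilon\le\frac12$, with probability at least $1-4^he^{-\alpha\varepsilon^4n^2}$,*
$$\mathrm{SB}(h)-9\varepsilon n\le\mathrm{OPT}(h)\le\mathrm{SB}(h).$$

*Proof.* The upper bound is immediate. For the lower bound, delete the half-compatible edges from an optimal Silver Bullet allocation. This leaves cycles and at most $h$ paths.

Give a path with $l$ vertices the mass $l$. Its entries are its first $\lceil\varepsilon l\rceil$ vertices, and its exits are its last $\lceil\varepsilon l\rceil$ vertices. Two families of paths, each of mass at least $\varepsilon n$, determine at least $\varepsilon^4n^2$ exit–entry pairs.

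A union bound over the $4^h$ pairs of families shows that Lemma 3 applies with $s=\varepsilon n$, with the stated probability. Omitted paths cost at most $7\varepsilon n$ transplants, and trimming costs at most $2\varepsilon n$. Each retained path needs at most one suppressant. ∎

For $\alpha=\Theta(1/n)$, Theorem 5 covers the budgets below a small constant times $n$, and Theorem 3 covers the rest. When all pairs are eligible, the two results thus describe the whole budget curve.

## Ethical Implications

These results describe total welfare. They do not say who should bear the side effects of a suppressant, which often benefits other recipients in the same exchange. They are also asymptotic, treat half-compatibility as independent, and allow exchanges of any length. Programs with short cycle caps or correlated half-compatibility may behave differently, so the formula should serve as a benchmark rather than a clinical forecast.
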